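# A SHORT PROOF OF MARSHALL'S ERROR ESTIMATE FOR QUADRATIC FORMS ON A DISCRETE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a real quadratic form in $n\ge2$ variables, $Q_*$ its minimum on $\{-1,1\}^n$, and $Q_+$ the usual semidefinite lower bound for $Q_*$. Marshall proved that $\operatorname{tr}(Q)-Q_*\ge\epsilon_n(\operatorname{tr}(Q)-Q_+)$, with $\epsilon_n$ asymptotically about $0.6121/\sqrt[3]n$ in general and about $0.9782/\sqrt[3]n$ when the off-diagonal entries are non-negative. Using one rounding step and diagonal dominance, we obtain the asymptotic constant $\frac2\pi\sqrt[3]6\approx1.1568$ with no sign condition. A supplementary section recovers Marshall's two bounds for each fixed $n$. The optimal order $1/\ln n$ is known by other methods and is not reached here.

## 1. Introduction

Let $Q$ be a real symmetric $n\times n$ matrix, $n\ge2$, and write $Q(x)=\sum_{i,j}Q_{ij}x_ix_j$. A *correlation matrix* is a positive semidefinite (PSD) matrix with unit diagonal. Its entries lie in $[-1,1]$. Put

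$$Q_*:=\min\{Q(x)\mid x\in\{-1,1\}^n\},$$
$$Q_+:=\min\{\langle Q,X\rangle\mid X\text{ is a correlation matrix}\},$$

where $\langle Q,X\rangle=\sum_{i,j}Q_{ij}X_{ij}$. Taking $X_{ij}=x_ix_j$ gives $Q_+\le Q_*$, and averaging over the hypercube gives the *trivial bound* $Q_*\le\operatorname{tr}(Q)$. The problem is to improve the trivial bound when $Q_+$ is known.

Following [6], let $\rho_n$ be the largest $\epsilon\le1$ for which

$$Q_*\le(1-\epsilon)\operatorname{tr}(Q)+\epsilon Q_+\tag{1}$$

holds for every $Q$. Define $\rho_n'$ in the same way, allowing only those $Q$ with $Q_{ij}\ge0$ for $i\ne j$. Clearly $\rho_n'\ge\rho_n$. The main result of Marshall's paper [6, Theorem 5.6 and the discussion preceding it] consists of the lower bounds

$$\rho_n\ge\overline\alpha_n\approx\frac{0.6121}{\sqrt[3]n},\qquad \rho_n'\ge\overline\beta_n\approx\frac{0.9782}{\sqrt[3]n}\qquad(n\text{ large}).\tag{2}$$

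The auxiliary sequences $\overline\alpha_n$ and $\overline\beta_n$ are recalled in Section 4. We prove a larger lower bound, which covers both cases.

**1.1 Theorem.** *For every $n\ge2$,*

$$\rho_n'\ge\rho_n\ge\frac2\pi\cdot\frac1{1+\sqrt[3]{(n-1)/6}}.$$

*As $n\to\infty$, the right side is asymptotic to $C/\sqrt[3]n$, where $C=\frac2\pi\sqrt[3]6\approx1.1568$.*

The proof of (2) in [6] uses Nesterov's bound [9], a second bound involving $\sum_{i\ne j}|Q_{ij}|$, and two inequalities for the skewness of $Q$. The resulting estimates are balanced against one another and then expanded asymptotically. None of these steps is needed for Theorem 1.1. Its complete proof is in Sections 2 and 3.

The order of growth in (2) is not optimal. Bounds of order $1/\ln n$ are due to Nesterov [10], Nemirovski, Roos and Terlaky [8], Megretski [7], and Charikar and Wirth [3]. This order is best possible [1], and Wu and Yang [11] show that $\rho_n\ln n\to1$. Each logarithmic bound implies (2) for large $n$. Nesterov uses second order optimality conditions on an $\ell_p$ ball. The other proofs move a random vector into the solid cube $[-1,1]^n$ by truncating or rescaling it. The shortest argument we know is the rescaling argument of [8], or its Gaussian variant. It requires a tail or moment estimate for the largest of $n$ random variables.

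Our gain over that argument, which is also short, lies in what the proof requires. There is no passage through the solid cube and no tail or moment estimate. The only probability we compute concerns two vectors in a plane, and the only analytic estimate is $|\sin u-u|\le|u|^3/6$. The method also gives better values for moderate $n$; see Figure 1.

The rounding step is that of Goemans and Williamson [4]. Applying the sine beforehand, to cancel the arcsine produced by rounding, is Krivine's idea [5] for bilinear forms. Briët, de Oliveira Filho and Vallentin [2] extend it to quadratic forms on graphs; for the complete graph their extension gives order $1/n$. The matrix $Y$ of Section 3 is also compared with its linearization in [12], in the case of random correlation matrices. What we add is the observation that diagonal dominance controls the error for every correlation matrix, and that this alone proves Marshall's estimates.

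## 2. Two elementary observations

Deleting the diagonal of $Q$ lowers each of $Q_*$, $Q_+$ and $\operatorname{tr}(Q)$ by $\operatorname{tr}(Q)$, and so does not affect (1). *From now on $Q$ has zero diagonal.* Then (1) reads $Q_*\le\epsilon Q_+$.

Both lemmas below are standard, and we include their proofs.

**2.1 Lemma.** *See [4]. For every correlation matrix $Y$,*

$$Q_*\le\frac2\pi\sum_{i\ne j}Q_{ij}\arcsin(Y_{ij}).$$

*Proof.* Write $Y_{ij}=\langle v_i,v_j\rangle=\cos\theta_{ij}$, with unit vectors $v_i\in\mathbb R^n$ and $\theta_{ij}\in[0,\pi]$. Choose a unit vector $w$ uniformly at random and let $x_i$ be the sign of $\langle w,v_i\rangle$. The projection of $w$ onto a plane containing $v_i$ and $v_j$ has uniformly distributed direction, so $x_i\ne x_j$ with probability $\theta_{ij}/\pi$. Hence $x_ix_j$ has mean $1-\frac2\pi\theta_{ij}=\frac2\pi\arcsin(Y_{ij})$. Now take the mean in $Q_*\le Q(x)$. $\square$

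**2.2 Lemma.** *Let $E$ be a symmetric $n\times n$ matrix with $|E_{ij}|\le\delta$ for $i\ne j$ and $E_{ii}\ge(n-1)\delta$ for all $i$. Then $E$ is PSD.*

*Proof.* For $z\in\mathbb R^n$,

$$\sum_{i,j}E_{ij}z_iz_j\ge(n-1)\delta\sum_iz_i^2-\delta\sum_{i\ne j}\frac{z_i^2+z_j^2}2=0.\qquad\square$$

## 3. Improving on the trivial bound

**3.1 Theorem.** *If $t\ge0$ and $t+(n-1)\frac{t^3}6\le1$, then $\rho_n\ge\frac2\pi t$.*

*Proof.* Choose a correlation matrix $X$ with $\langle Q,X\rangle=Q_+$, and define

$$Y_{ii}:=1,\qquad Y_{ij}:=\sin(tX_{ij})\quad(i\ne j).$$

The off-diagonal entries of $Y-tX$ have absolute value at most $t^3/6$, and its diagonal entries equal $1-t\ge(n-1)t^3/6$. By Lemma 2.2, $Y-tX$ is PSD, so $Y$ is a correlation matrix. Since $|tX_{ij}|\le1<\frac\pi2$, Lemma 2.1 gives

$$Q_*\le\frac2\pi\sum_{i\ne j}Q_{ij}\,tX_{ij}=\frac2\pi\,t\,Q_+.\qquad\square$$

*Proof of Theorem 1.1.* Put $a=\sqrt[3]{(n-1)/6}$ and $t=1/(1+a)$. Then

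$$t+(n-1)\frac{t^3}6=t+(at)^3\le t+at=1,$$

so Theorem 3.1 applies. $\square$

The best choice of $t$ in Theorem 3.1 is the positive root $t_n$ of $t+(n-1)t^3/6=1$. Figure 1 compares the resulting bound with the bound $1/(2\ln2n)$ of [8] and with values from [6, Figure 3]. The table is only an illustration and is not used in any proof.

FIGURE 1.

| $n$ | $1/(2\ln 2n)$ | $\overline\alpha_n$ | $\overline\beta_n$ | $\frac2\pi t_n$ |
|---|---|---|---|---|
| 5 | 0.2171 | 0.3093 | 0.5467 | 0.4680 |
| 10 | 0.1669 | 0.2653 | 0.4524 | 0.3999 |
| 25 | 0.1278 | 0.1980 | 0.3278 | 0.3183 |
| 50 | 0.1086 | 0.1615 | 0.2639 | 0.2644 |
| 100 | 0.0944 | 0.1293 | 0.2097 | 0.2175 |
| 200 | 0.0835 | 0.1035 | 0.1667 | 0.1777 |

## 4. Error bounds for each fixed $n$

The estimates (2) are now proved. In [6], the inequalities $\rho_n\ge\overline\alpha_n$ and $\rho_n'\ge\overline\beta_n$ are obtained for small $n$ as well, and we recover them here. The first follows from Theorem 3.1. As Figure 1 indicates, the second needs a separate argument for small $n$. We do not repeat the asymptotic evaluation of the two auxiliary sequences, since Theorem 1.1 replaces them by a larger bound when $n$ is large.

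Let $m=n$ if $n$ is odd and $m=n-1$ if $n$ is even. Put

$$\mu:=\min_{0<\theta\le\pi}\frac2\pi\frac\theta{1-\cos\theta},\qquad g(t):=\max_{0\le u\le1}\{u\arcsin t-\arcsin(tu)\}\quad(0<t\le1).$$

The expression defining $g(t)$ is concave in $u$ and vanishes at $u=0,1$. Its maximum occurs where $\sqrt{1-t^2u^2}=1/k$, with $k=\arcsin(t)/t$. This gives the formula $g(t)=\sqrt{k^2-1}-\arctan\sqrt{k^2-1}$ used in [6]. Marshall's sequences are defined by

$$\alpha(y):=\frac2\pi\,\frac{\sqrt{1-y^2}-y\arccos y}{1-y},\qquad \gamma(y):=\frac{\mu-y}{1-y},$$

$$\beta(y):=\frac2\pi\sup_{0<t\le1}\Big\{\arcsin t-g(t)\frac y{1-y}\Big\},$$

$$\overline\alpha_n:=\min_{\frac1n\le y\le\frac{n-1}n}\max\Big\{\alpha(y),\frac{y\,\alpha(1-y)}{(1-y)m}\Big\},$$

$$\overline\beta_n:=\min_{\frac12\le y\le\frac{n-1}n}\max\Big\{\beta(y),\frac y{(1-y)m},\gamma(y)\Big\}.$$

**4.1 Corollary.** *For every $n\ge2$, $\ \rho_n\ge\frac23n^{-1/3}\ge\overline\alpha_n$.*

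*Proof.* Take $t=\frac\pi3n^{-1/3}$. Then $t+(n-1)t^3/6$ is less than $0.84+0.10$ for $n=2$, and less than $0.73+0.20$ for $n\ge3$. Theorem 3.1 gives the first inequality.

By concavity, $\sqrt{1-\cos\theta}=\sqrt2\sin\frac\theta2\ge\frac2\pi\theta$ on $[0,\frac\pi2]$. Therefore, for $0\le y<1$,

$$\alpha(y)=\frac1{1-y}\int_y^1\frac2\pi\arccos u\,du\le\frac1{1-y}\int_y^1\sqrt{1-u}\,du=\frac23\sqrt{1-y}.$$

This settles $n=2$, where $\overline\alpha_2=\alpha(\frac12)$. For $n\ge3$, the point $y=1-n^{-2/3}$ lies in $[\frac1n,\frac{n-1}n]$ and satisfies $y/m\le1/n$. At this point both terms in the definition of $\overline\alpha_n$ are at most $\frac23n^{-1/3}$. $\square$

Write $W:=\sum_{i\ne j}|Q_{ij}|$. The next lemma is the matching bound of [3], proved by edge colouring as in [11, (4.1)]. Using it in place of the skewness estimate [6, Theorem 5.4] removes the sign condition from Marshall's second bound.

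**4.2 Lemma.** $Q_*\le-W/m$.

*Proof.* Label the variables by the residues modulo $m$, with an extra label $\infty$ if $n$ is even. Give the pair $\{i,j\}$ the colour $i+j$, and the pair $\{i,\infty\}$ the colour $2i$, modulo $m$. Since $m$ is odd, pairs of the same colour are disjoint. Some colour class $M$ satisfies $2\sum_{\{i,j\}\in M}|Q_{ij}|\ge W/m$.

Choose $x\in\{-1,1\}^n$ uniformly, subject to $Q_{ij}x_ix_j=-|Q_{ij}|$ for all $\{i,j\}\in M$. For every other pair, $x_i$ and $x_j$ are independent with mean zero. So the mean of $Q(x)$ is at most $-W/m$. $\square$

**4.3 Theorem.** *For every $n\ge2$, $\ \rho_n'\ge\rho_n\ge\overline\beta_n$.*

*Proof.* We may assume $Q\ne0$. Entries of correlation matrices lie in $[-1,1]$, so $Q_+\ge-W$. By Lemma 2.2, there is a correlation matrix with off-diagonal entries $-\operatorname{sign}(Q_{ij})/(n-1)$, so $Q_+\le-W/(n-1)$. Thus the number $s$ defined by $\frac s{1-s}=W/|Q_+|$ lies in $[\frac12,\frac{n-1}n]$. Lemma 4.2 gives

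$$\frac{Q_*}{Q_+}\ge\frac s{(1-s)m}.$$

It remains to show that $Q_*/Q_+\ge\beta(s)$ and $Q_*/Q_+\ge\gamma(s)$. These are Theorems 4.2 and 4.1 of [6], and the two arguments given there can be combined. Suppose $0<t\le1$ and

$$\Big|\frac2\pi\arcsin(tu)-cu\Big|\le\delta\qquad\text{for all }u\in[-1,1].\tag{3}$$

Apply Lemma 2.1 to $tX+(1-t)I$, where $X$ is a correlation matrix attaining $Q_+$. This gives $Q_*\le cQ_++\delta W$, that is,

$$\frac{Q_*}{Q_+}\ge c-\delta\frac s{1-s}.$$

The function $u\arcsin t-\arcsin(tu)$ is odd in $u$ and takes values in $[0,g(t)]$ for $u\in[0,1]$. Hence (3) holds with $c=\frac2\pi\arcsin t$ and $\delta=\frac2\pi g(t)$. Taking the supremum over $t$ yields $\beta(s)$.

Substituting $u=\cos\theta$ in the definition of $\mu$ gives $\frac2\pi\arcsin u-\mu u\le1-\mu$ on $[-1,1]$. The left side is odd, so (3) also holds with $t=1$, $c=\mu$ and $\delta=1-\mu$. This yields $\gamma(s)$. $\square$

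## 5. Conclusion

Both of Marshall's cube root estimates follow from Theorem 3.1, with a larger asymptotic constant and no sign condition. The exponent $\frac13$ has a simple source in this proof. Each row of $Y-tX$ contains $n-1$ errors of size at most $t^3/6$, and the diagonal entry absorbs them when $t$ is a suitable constant multiple of $n^{-1/3}$. Section 4 adds that $\rho_n\ge\max\{\overline\alpha_n,\overline\beta_n\}$ for every $n\ge2$. For sufficiently large $n$, the logarithmic bounds of [3], [7], [8], [10] and [11] remain stronger than those proved here.

## References

1. N. Alon, K. Makarychev, Y. Makarychev, A. Naor, *Quadratic forms on graphs*, Invent. Math. 163 (2006), 499–522.
2. J. Briët, F. M. de Oliveira Filho, F. Vallentin, *Grothendieck inequalities for semidefinite programs with rank constraint*, Theory Comput. 10 (2014), 77–105.
3. M. Charikar, A. Wirth, *Maximizing quadratic programs: extending Grothendieck's inequality*, Proc. 45th IEEE Symposium on Foundations of Computer Science (2004), 54–60.
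4. M. Goemans, D. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. Assoc. Comput. Mach. 42 (1995), 1115–1145.
5. J.-L. Krivine, *Constantes de Grothendieck et fonctions de type positif sur les sphères*, Adv. Math. 31 (1979), 16–30.
6. M. Marshall, *Error estimates in the optimization of degree two polynomials on a discrete hypercube*, SIAM J. Optim. 16 (2005), 297–309.
7. A. Megretski, *Relaxations of quadratic programs in operator theory and system analysis*, Oper. Theory Adv. Appl. 129, Birkhäuser (2001), 365–392.
8. A. Nemirovski, C. Roos, T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program. 86 (1999), 463–473.
9. Y. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw. 9 (1998), 141–160.
10. Y. Nesterov, *Global quadratic optimization via conic relaxation*, CORE discussion paper, Louvain-la-Neuve (1998).
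11. J. Wu, F. Yang, *Quantitative bounds for graph Grothendieck constants*, preprint, arXiv:2612.07169.
12. *The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices*, preprint, arXiv:2612.47577.
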